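# How Far Must a Model Move for Streaming Forgetting?

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming unlearning publishes a new model after each of $T$ deletion requests. Shen et al. state their regret bound for this problem in terms of $V_T$, the total distance travelled by the retrained models, and leave $V_T$ unestimated. We ask how short the path of models can be when requests are random, the regret is bounded, and every published model carries an $(\epsilon,\delta)$ unlearning certificate. For Lipschitz losses, without convexity, we determine the answer up to absolute constants, jointly in the horizon, dimension, request size, regret and certificate. For example, fix the dimension and the regret, and delete half of the data one point at a time. Exact risk minimizers can travel a distance $\Theta(T)$. The optimal distance is $\Theta(T^{3/4})$ for exact unlearning and $\Theta(\sqrt T)$ for approximate unlearning with constant $\epsilon>0$. One algorithm attains the optimum in every regime of our theorem, and these three orders already occur for convex losses in the plane.

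## 1 Introduction

Machine unlearning removes the influence of specified training points from a model. In the streaming formulation of Shen et al. [1], requests arrive over $T$ rounds, and the model of round $t$ is compared with the minimizer $w_t^*$ on the remaining data. Their main theorem asserts a per-round $(\epsilon,\delta)$ certificate and a regret of $O(\sqrt T+V_T)$, where
$$V_T=\sum_{t=1}^T\|w_t^*-w_{t-1}^*\|.$$

In online learning, such a path length is set by the environment. Here it has more structure. All the objectives come from one dataset, the experiments of [1] delete random points, and the designer chooses the retraining procedure. Path length also matters in itself, since it measures how much a deployed model is altered. This suggests our question: *how far must accurate, certified models travel along a random deletion stream?*

Two difficulties arise. The first is that worst-case stability, the usual tool for exact unlearning [3], gives no sublinear bound at constant regret. The second is that the obvious way to save movement conflicts with forgetting. One would like to keep a model until it becomes inaccurate, but a stale model reveals which points were deleted most recently.

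We quantify this conflict. Our contributions are the following.

- We give a lazy Gibbs algorithm, LAG, that meets any prescribed regret and certificate for arbitrary Lipschitz losses. Its path is polynomially shorter than worst-case stability can guarantee.
- We prove a matching lower bound, with no logarithmic gap, against all schemes, including those that keep the entire training set.
- We deduce a separation of order $T^{1/4}$ between exact and approximate unlearning, and show that $V_T$ itself can be linear under random deletions from a two-parameter convex problem.

## 2 Background and Problem Setup

### 2.1 Background

Models lie in the Euclidean ball of radius $W$ in $\mathbb R^d$. For every data point $z$, the loss $\ell(\cdot,z)$ is $U$-Lipschitz. It need not be convex or smooth. The dataset $D_0$ is an arbitrary collection of $n$ points. Request $F_t\subseteq D_{t-1}$ removes $m$ points and leaves $D_t=D_{t-1}\setminus F_t$. We assume that $N:=mT\le n/2$.

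A *scheme* consists of a randomized learner $\mathsf A$ and an unlearner. It publishes $w_0=\mathsf A(D_0)$, and then computes $w_t$ from $D_0,F_1,\dots,F_t$ and its own randomness. We use the per-round certificate of [1], which follows [2].

**Definition 1.** A scheme is *$(\epsilon,\delta)$-certified* if, for every dataset, fixed request sequence, round $t$ and measurable set $\mathcal T$,
$$e^{-\epsilon}\Pr[\mathsf A(D_t)\in\mathcal T]-\delta\le\Pr[w_t\in\mathcal T]\le e^{\epsilon}\Pr[\mathsf A(D_t)\in\mathcal T]+\delta .$$

*Exact unlearning* is the case $\epsilon=\delta=0$. The value $\epsilon=\infty$ means that no certificate is required. We write $\gamma=\epsilon+\delta$.

### 2.2 Streaming Unlearning Setup

Unless stated otherwise, $F_t$ is a uniformly random $m$-subset of $D_{t-1}$, drawn independently of the scheme's randomness. Let $R_t(w)$ be the average loss on $D_t$, with minimizer $w_t^*$. Define
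$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(R_t(w_t)-R_t(w_t^*)\big),\qquad \mathrm{Path}=\mathbb E\sum_{t=1}^T\|w_t-w_{t-1}\|.$$
Publishing $w_t^*$ gives $\mathrm{Reg}=0$ and $\mathrm{Path}=\mathbb EV_T$. For a regret budget $\mathcal R>0$, we study
$$V^\star=\sup_{\ell}\ \inf_{\text{schemes}}\ \sup_{D_0}\ \mathrm{Path},$$
where the infimum is over $(\epsilon,\delta)$-certified schemes with $\mathrm{Reg}\le\mathcal R$ on every dataset.

The risk in [1] also contains a nonnegative forgetting term that vanishes at $w_t^*$. We omit it and enforce forgetting through the certificate. Adding it can only increase regret, so it does not affect our lower bound. Our upper bound concerns the regret defined above.

**Relationship to Online Learning.** Under random deletions,
$$\mathbb E[R_t(w)\mid F_1,\dots,F_{t-1}]=R_{t-1}(w).\tag{1}$$
Thus an improvement made in one round persists in expectation. This fails for adversarial objectives, and it is the source of our shorter paths.

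## 3 LAG: Streaming Unlearning with Short Paths

We first define the learner (Sec. 3.1), then the update (Sec. 3.2), and then state the guarantees (Sec. 3.3). In the construction and proofs we rescale so that $U=W=1$.

### 3.1 Multiscale Gibbs Learner

Let $\mathcal C$ be a $1/2$-net of the unit ball with $|\mathcal C|\le5^d$. For a word $u\in\mathcal C^J$, let $w(u)$ be the projection of $\sum_{j=1}^J2^{1-j}u_j$ onto the ball. By repeated use of the net, every model is within $2^{-J}$ of some $w(u)$. Words that first differ in position $j$ give models at distance at most $2^{3-j}$. We regard $R_t$ as a function on words.

For a law $\mu$ on words, let $\mu^j$ be the law of the first $j$ letters. With $H$ denoting Shannon entropy and $\alpha_j=(3/4)^j$, put
$$\mathcal H(\mu)=\sum_{j=1}^J\alpha_jH(u_j\mid u_{<j}),\qquad\|\mu-\nu\|_*=\sum_{j=1}^J2^{-j}\|\mu^j-\nu^j\|_1 .$$
Then $0\le\mathcal H\le3d\log5\le5d$. For a temperature $\tau>0$, define
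$$\mathrm{Gib}(f)=\arg\min_\mu\ \langle\mu,f\rangle-\tau\mathcal H(\mu).$$
The learner $\mathsf A(D_t)$ outputs $w(u)$ with $u\sim\mathrm{Gib}(R_t)$.

### 3.2 Incremental Update

**Movement penalty.** Write $\Phi_t(\mu)=\langle\mu,R_t\rangle-\tau\mathcal H(\mu)$. The unlearner maintains a law and charges itself for changing it:
$$\mu_t=\arg\min_\mu\ \Phi_t(\mu)+\kappa\|\mu-\mu_{t-1}\|_* .\tag{2}$$

**Shared sampling.** Draw an independent $\mathrm{Exp}(1)$ variable $\xi_a$ for each nonempty prefix $a$. To sample from $\mu$, start at the empty prefix and repeatedly extend the current prefix $a$ by the letter $x$ that minimizes $\xi_{ax}/\mu(x\mid a)$. The resulting word $u(\mu;\xi)$ has law $\mu$.

**Algorithm 1 (LAG).**

1. Set $\tau=\mathcal R/(6dT)$ and $\kappa=\tau\min\{\gamma,d\}/16$. Choose $J\ge1$ with $2^{-J}\le\tau d/2$.
2. Draw $\xi$ once. Set $\mu_0=\mathrm{Gib}(R_0)$ and publish $w_0=w(u(\mu_0;\xi))$.
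3. For $t=1,\dots,T$, update the table of risks by $|D_t|R_t=|D_{t-1}|R_{t-1}-\sum_{z\in F_t}\ell(\cdot,z)$. Compute $\mu_t$ by (2) and publish $w_t=w(u(\mu_t;\xi))$.

LAG never revisits the remaining data, but its table is exponentially large in $d$. We make no claim of computational efficiency.

### 3.3 Theoretical Results

The results are governed by one dimensionless quantity,
$$K=\frac{UW(dT)^{3/2}\sqrt m}{n\,\mathcal R}.$$
We use the convention $K/0=\infty$. All proofs are in Appendix A.3.

**Theorem 1.** *For every loss, dataset, $\mathcal R>0$, $\epsilon\in[0,\infty]$ and $\delta\in[0,1]$, LAG satisfies the following, where $C$ is an absolute constant.*

*(i) For every request sequence and every $t$, both $w_t$ and $\mathsf A(D_t)$ have expected excess risk at most $\mathcal R/T$. In particular, $\mathrm{Reg}\le\mathcal R$.*

*(ii) Under random requests,*
$$\mathrm{Path}\le CW\min\Big\{\sqrt{TK},\ \frac{K}{\min\{\gamma,d\}}\Big\}.$$

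*(iii) The scheme is $(\epsilon,\delta)$-certified.*

**Theorem 2.** *There are absolute constants $C_0,\delta_0>0$ such that, whenever $C_0d\le K\le T$, $\epsilon\in[0,\infty]$ and $0\le\delta\le\delta_0$,*
$$\boxed{\,V^\star\asymp W\min\Big\{\sqrt{TK},\ \frac{K}{\min\{\epsilon+\delta,\ d\}}\Big\}\,}$$
*with absolute implied constants. For $d=2$, the lower bound holds for a convex loss.*

The restrictions on $K$ mark natural endpoints. If $K$ is below a small multiple of $d$, then never updating $w_0^*$ already meets the regret budget, by (4) below. If $K>T\ge C_0d$ and $\epsilon\le1$, monotonicity in $\mathcal R$ gives $V^\star\asymp WT$.

For $m=U=W=1$ and $n=2T$, Theorem 2 reads as follows.

| Certificate | Order of $V^\star$ |
|---|---|
| Exact, or $\gamma\le\sqrt{K/T}$ | $(dT)^{3/4}/\sqrt{\mathcal R}$ |
| $\sqrt{K/T}\le\gamma\le d$ | $d^{3/2}\sqrt T/(\gamma\mathcal R)$ |
| $\gamma\ge d$, or none | $\sqrt{dT}/\mathcal R$ |

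At the regret scale of [1], take $\mathcal R$ to be a small constant times $\sqrt T$ and let $T$ grow. Exact unlearning then needs a path of order $d^{3/4}\sqrt T$. With $\epsilon=1$, the optimal order is $d^{3/2}$, independent of the horizon.

Publishing exact minimizers is an exact scheme with zero regret. Choosing $d=2$ and $K=T$ in Theorem 2 therefore gives the following.

**Corollary 3.** *For $T\ge2C_0$ there is a convex Lipschitz loss in the plane such that, for any tie-breaking rule, $\mathbb EV_T=\Omega(WT)$ on some dataset.*

The best bounds we can extract from earlier work come from worst-case stability. In the setting of the table, regularized risk minimization gives $O(T/\mathcal R)$ for convex losses [5]. The total-variation-stable learners of [3] give $O(\sqrt d\,T/\mathcal R)$ for smooth convex losses. The exponential mechanism [6] gives $O(dT\log T/\mathcal R)$ without convexity. None is sublinear at constant regret, and no argument valid for every deletion order can be.

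**Proposition 4.** *Let $d=m=U=W=1$, $n=2T$ and $1\le\mathcal R\le T/136$. There are a linear loss, a dataset and a fixed deletion order for which $\mathrm{Reg}\le\mathcal R$ implies $\mathrm{Path}\ge T/(136\mathcal R)$.*

## 4 Conclusion

We determined how far models must travel under random streaming deletions, as a function of their regret and their certificate. In fixed dimension, allowing constant regret reduces the distance from order $T$ to order $T^{3/4}$. Allowing a constant $\epsilon$ reduces it further, to order $\sqrt T$.

As in [1], the certificate covers each published model separately, and requests do not adapt to the models. Joint certificates for the whole sequence, and efficient algorithms for structured losses, remain to be studied.

## A Appendix

### A.1 Related Work

#### A.1.1 Machine Unlearning

The closest work is that of Ullah et al. [3]. They view exact unlearning as transport between output laws, and trade accuracy against worst-case total variation stability. Neel et al. [4] study the computational cost of certified deletion streams. More recently, Regehr et al. [7] obtain nearly tight excess risk bounds for smooth strongly convex unlearning, where a transition at $\epsilon\approx d$ also appears. Kuang and Xia [8] calibrate Gaussian noise along deletion paths. To our knowledge, the minimax path length has not been determined before. Our lower bound uses a correlation statistic in the spirit of fingerprinting [9], applied both forward and backward in time. We take the setting from [1] but use none of its theorems.

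#### A.1.2 Online Learning

Lazy updates go back at least to [10], and dynamic regret under a movement budget is studied in [11]. Average sensitivity [12] measures the effect of one random deletion and has been applied to random-order learning [13, 14]. A price for history independence also appears in nested convex body chasing [15], where it is a function of the dimension.

Several of our ingredients are borrowed. Multiscale conditional entropy is used in [16], and shared sampling is a form of correlated rounding [17]. Update (2) has the form of the incremental problem for rate-independent systems [18]. The link between Gibbs divergences and generalization in [19] is a relative of Lemma 7.

### A.2 Notation

| Symbol | Meaning |
|---|---|
| $N=mT$ | Total number of deleted points |
| $\gamma=\epsilon+\delta$ | Slack in the certificate |
| $\tau,\ \kappa$ | Temperature and movement penalty |
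| $k,\ h,\ \Lambda$ | Dimension, spacing and range of the lower-bound lattice |
| $S_t,\ Y_t$ | Sum of the deleted vectors, and its rescaling |
| $\sigma_t$ | Sign vector decoded from $w_t$ |

### A.3 Theoretical Proofs

Besides Pinsker's inequality, we use two classical results.

*Hoeffding's comparison* [20, Theorem 4]. For a finite population of reals and a continuous convex $\varphi$, the expectation of $\varphi$ of a sample sum is no larger without replacement than with replacement. In particular, Hoeffding's tail bound holds without replacement.

*Dudley's inequality* [21, Theorem 8.1.3]. The expected supremum of a centered process with subgaussian increments is at most a constant times $\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr$, where $\mathcal N$ is the covering number in the increment metric.

#### A.3.1 Proof of Theorem 1

**Lemma 5.** *Let $g(u)=\sum_jg_j(u_{\le j})$ with $|g_j|\le\kappa2^{-j}$. For every $f$, the laws $\mathrm{Gib}(f)$ and $\mathrm{Gib}(f+g)$ have full support, and their log-ratio is at most $8\kappa/\tau$ in absolute value.*

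*Proof.* Apply the Gibbs variational principle from the last letter backward. With $v_J=f$ and
$$v_{j-1}(a)=-\tau\alpha_j\log\sum_xe^{-v_j(ax)/(\tau\alpha_j)},$$
the minimizer satisfies $\mu(x\mid a)\propto e^{-v_j(ax)/(\tau\alpha_j)}$. Define $v'_j$ in the same way from $f+g$. We claim that
$$\Big|v_j'(a)-v_j(a)-\sum_{i\le j}g_i(a_{\le i})\Big|\le\kappa2^{-j}.$$

This holds for $j=J$. If it holds for $j$, then $v'_j(ax)-v_j(ax)$ equals $\sum_{i<j}g_i(a_{\le i})$, which does not depend on $x$, plus a term of size at most $2\kappa2^{-j}$. The recursion is monotone and commutes with adding constants, so the claim follows for $j-1$.

The same decomposition bounds the log-ratio of the $j$th conditional probabilities by $4\kappa2^{-j}/(\tau\alpha_j)=(4\kappa/\tau)(2/3)^j$. Sum over $j$. ∎

**Lemma 6.** *For laws of full support, $\mathbb E_\xi\|w(u(\mu;\xi))-w(u(\nu;\xi))\|\le16\|\mu-\nu\|_*$.*

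*Proof.* Suppose both descents reach a prefix $a$, where the conditional laws are $p$ and $q$. Both choose $x$ with probability
$$\Big(\sum_y\max\{p_y/p_x,\ q_y/q_x\}\Big)^{-1}\ge\frac{\min\{p_x,q_x\}}{\sum_y\max\{p_y,q_y\}}.$$
Summing over $x$ shows that they separate with probability at most $\|p-q\|_1$. Hence the words first differ in position $j$ with probability at most
$$\sum_{|a|=j-1}\mu^{j-1}(a)\,\|\mu(\cdot\mid a)-\nu(\cdot\mid a)\|_1\le2\|\mu^j-\nu^j\|_1.$$
In that event the models are within distance $2^{3-j}$. Sum over $j$. ∎

By the subgradient optimality condition for (2),
$$\mu_t=\mathrm{Gib}(R_t+g^t),\qquad\langle\mu_t-\mu_{t-1},g^t\rangle=\kappa\|\mu_t-\mu_{t-1}\|_*,\tag{3}$$
where $g^t$ is a subgradient of the penalty. By the definition of $\|\cdot\|_*$, it has the form required in Lemma 5.

Next, we have
$$R_0-R_t=\frac1{n-mt}\sum_{z\in D_0\setminus D_t}\big(\ell(\cdot,z)-R_0\big).$$
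By Hoeffding's comparison, the sum is a centered process with subgaussian increments for a constant multiple of the metric $\sqrt{mt}\,\|w-w'\|$. The unit ball has covering numbers at most $(3/r)^d$ for $r\le1$. Dudley's inequality therefore gives, for all $t\le T$ and an absolute constant $C$,
$$\mathbb E\sup_w\big(R_0(w)-R_t(w)\big)\le B:=C\sqrt{dN}/n.\tag{4}$$

**Lemma 7.** *With $x_t=\|\mu_t-\mu_{t-1}\|_*$, we have $\mathbb E\sum_{t=1}^T(\kappa x_t+\tau x_t^2/4)\le B$.*

*Proof.* Write $\mathcal H(\mu)=\sum_j\omega_jH(\mu^j)$, where $\omega_j=\alpha_j/4$ for $j<J$ and $\omega_J=\alpha_J$. Since $\sum_j4^{-j}/\omega_j\le2$, Pinsker's inequality and Cauchy–Schwarz bound the Bregman divergence of $-\mathcal H$ from below:
$$\sum_j\omega_j\mathrm{KL}(\nu^j\|\mu^j)\ge\tfrac12\sum_j\omega_j\|\nu^j-\mu^j\|_1^2\ge\tfrac14\|\nu-\mu\|_*^2.$$
Together with (3), this gives
$$\Phi_t(\mu_{t-1})-\Phi_t(\mu_t)\ge\kappa x_t+\tau x_t^2/4.$$

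By (1), $\mathbb E\Phi_t(\mu_{t-1})=\mathbb E\Phi_{t-1}(\mu_{t-1})$. The expected left sides therefore telescope to $\Phi_0(\mu_0)-\mathbb E\Phi_T(\mu_T)$. As $\mu_0$ minimizes $\Phi_0$, this is at most $\mathbb E\langle\mu_T,R_0-R_T\rangle\le B$. ∎

We can now prove the three parts of the theorem.

(i) Compare $\mu_t$ in (3) with a point mass at the best word. Since $\|g^t\|_\infty\le\kappa\le\tau d/16$,
$$\langle\mu_t,R_t\rangle-R_t(w_t^*)\le2^{-J}+2\kappa+5\tau d\le6\tau d=\mathcal R/T.$$
The same argument with $g^t=0$ applies to $\mathsf A(D_t)$.

(ii) The laws $\mu_t$ are independent of $\xi$. Lemmas 6 and 7 and Cauchy–Schwarz give
$$\mathrm{Path}\le16\min\{B/\kappa,\ 2\sqrt{TB/\tau}\}.$$
Substitute $B/\tau=6CK$ and the value of $\kappa$.

(iii) By (3) and Lemma 5, the log-ratio of $\mu_t$ and $\mathrm{Gib}(R_t)$ is at most $\gamma/2$ in absolute value. If $\gamma/2\le\epsilon$, the scheme is $(\epsilon,0)$-certified. Otherwise $\gamma/2\le\delta$, and the total variation distance is at most $1-e^{-\gamma/2}\le\delta$. ∎

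#### A.3.2 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, we construct a loss for which an accurate model must report the lattice parities of a random walk. We then show that these reports must change often.

**Parameters.** Let $\eta>0$ be a sufficiently small absolute constant. Constants in $O(\cdot)$ do not depend on $\eta$, while those in $\gtrsim$ may. Set
$$C_0=\eta^{-7},\quad\delta_0=\eta^2,\quad k=\max\{1,\lfloor d/3\rfloor\},\quad h^2=\frac{N}{\eta^5K},\quad\Lambda=\frac1\eta\sqrt{\frac Nk}.$$
The assumption $C_0d\le K\le T$ implies
$$m\le\eta^5h^2,\qquad kh^2\le\eta^2N,\qquad k\le\eta^7N,\qquad h\le\eta^2\Lambda,\qquad k\Lambda\le N.\tag{5}$$

**Dataset.** Draw $\theta$ uniformly from $[0,h)$. Every data point is a pair $(\theta,e)$ with $e\in\mathbb R^k$. Each signed basis vector $\pm e_j$ occurs $\lfloor n/(2k)\rfloor$ times, and the remaining vectors are zero. Expectations below include $\theta$, so a lower bound on the expected path length holds for some fixed dataset.

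Let $S_t$ be the sum of the vectors deleted by round $t$. Put
$$\lambda_t=\frac{n}{n-mt}\in[1,2],\qquad Y_t=\lambda_tS_t.$$
If $\Delta$ is the sum of a uniform $b$-subset of the vectors, Hoeffding's comparison gives
$$\mathbb E\Delta_j^2\le\frac bk,\qquad\mathbb E\Delta_j^4\le\frac bk+\frac{3b^2}{k^2},\qquad\mathbb E\|\Delta\|^4\le3b^2.\tag{6}$$
For the last inequality, apply the comparison to $\langle g,\Delta\rangle^4$ and average over a standard Gaussian $g$. If $b\le\eta^2N$, the finite-population variance formula also gives
$$\mathbb E\|\Delta\|^2\ge b(1-2k/n)(1-b/n)\ge(1-\eta)b.\tag{7}$$

For $y\in\mathbb R$, let $\theta+ih$ be the nearest point of the lattice $\theta+h\mathbb Z$. The *parity* of $y$ is $\pi(y)=(-1)^i$. Coordinate $j$ is *clear* at round $t$ if $|Y_{t,j}|\le\Lambda/2$ and $Y_{t,j}$ is within $(1/2-\eta)h$ of the lattice. Since $Y_t$ is independent of $\theta$, Chebyshev's inequality shows that a coordinate fails to be clear with probability at most $16\eta^2+2\eta\le3\eta$.

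**Lemma 8.** *There are a $1$-Lipschitz loss and a decoder $\sigma(w;r)\in\{\pm1\}^k$, with $r$ uniform on $[0,1]$, that satisfy the following.*

*(a) $\Pr_r[\sigma(w;r)\ne\sigma(w';r)]\le40\|w-w'\|$.*

*(b) For all $\theta$, $D_t$ and $w$, the expected fraction of coordinates that are clear and have $\sigma_j(w;r)\neq\pi(Y_{t,j})$ is at most*
$$\eta+O\Big(\frac{n\Lambda}{\eta^3kh^2}\Big)\big(R_t(w)-R_t(w_t^*)\big).$$

*For $d=2$, the loss can be chosen convex.*

*Proof.* **General construction.** For $i\in I:=\{i\in\mathbb Z^k:\|i\|_\infty\le\Lambda/h\}$, put $x=hi+\theta\mathbf 1$ and
$$f(i,(\theta,e))=\frac{\langle x,e\rangle}\Lambda+\frac{\|x\|^2}{2n\Lambda}.$$
The average of $f(i,\cdot)$ over $D_t$ is $(\|x-Y_t\|^2-\|Y_t\|^2)/(2n\Lambda)$. By (5),
$$|f(i,z)-f(i',z)|\le2h\|i-i'\|_\infty/\Lambda.$$

We construct a map $\iota$ from $I$ into the unit ball such that
$$\frac{h\|i-i'\|_\infty}\Lambda\le240\|\iota(i)-\iota(i')\|,\qquad i\not\equiv i'\ (\mathrm{mod}\ 2)\ \Longrightarrow\ \|\iota(i)-\iota(i')\|\ge\tfrac1{10}.\tag{8}$$
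For $d\le2$, place $\iota(i)$ at $(-1)^i/2+hi/(4\Lambda)$ on the first axis.

For $d\ge3$, a volume bound gives at least $2^d\ge8^k$ points of the unit ball at mutual distance at least $1/2$. Label $8^k$ of them $P(a)$, for $a\in\{0,\dots,7\}^k$. Let $a_0=i\bmod2$, and let $a_1,a_2,\dots$ be the base-8 digit vectors of $v=(hi+\Lambda\mathbf 1)/(3\Lambda)\in[0,1)^k$. Set
$$\iota(i)=\tfrac12\sum_{l\ge0}8^{-l}P(a_l).$$
If two digit sequences first differ at position $l$, their images are at distance at least $\frac128^{-l}(\frac12-\frac27)\ge8^{-l}/10$, while $\|v-v'\|_\infty\le8^{1-l}$. This proves (8).

With $c_1=1/1920$, the function $c_1f(\cdot,z)$ is $1/4$-Lipschitz on $\iota(I)$. Define the $1$-Lipschitz loss
$$\ell(w,z)=\min_{i\in I}\big\{c_1f(i,z)+\|w-\iota(i)\|\big\}.$$
Let $\iota(i(w))$ be a nearest code point to $w$, at distance $\rho(w)$. Since $\|\iota(i)-\iota(i(w))\|\le2\|w-\iota(i)\|$, we have
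$$\ell(w,z)\ge c_1f(i(w),z)+\rho(w)/2,$$
with equality at code points.

Suppose a clear coordinate of $i(w)$ has the wrong parity. Moving it to the lattice point nearest $Y_{t,j}$ stays within $I$ and reduces $\|x-Y_t\|^2$ by at least $2\eta h^2$. If there are $M$ such coordinates, then
$$R_t(w)-R_t(w_t^*)\ge\frac{\rho(w)}2+\frac{c_1\eta h^2}{n\Lambda}M.\tag{9}$$

Let $\sigma(w;r)$ be the vector with entries $(-1)^{i(w)_j}$ if $\rho(w)\le r/40$, and $\mathbf 1$ otherwise. The second case has probability at most $40\rho(w)$. Thus (9) and $kh^2\le n\Lambda$ give (b).

For (a), we may assume $\|w-w'\|<1/20$. By (8), the outputs can then differ only if $r/40$ lies between $\rho(w)$ and $\rho(w')$. This has probability at most $40\|w-w'\|$.

**Convex construction.** Here $d=2$ and $k=1$. Write $w=(x/(2\Lambda),\zeta)$. Let $\chi$ be the cosine wave of period $2h$ with $\chi(\theta+ih)=(-1)^i$, which is $(4/h)$-Lipschitz. Define
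$$Q(x,\zeta)=\max_{y\in\mathbb R}\big\{xy-y^2/2-\eta^2h^2\zeta\chi(y)\big\},$$
$$\ell(w,(\theta,e))=\frac1{10}\Big[\frac{xe}\Lambda+\frac{Q(x,\zeta)}{n\Lambda}+(|\zeta|-\tfrac12)_+\Big].$$
The function $Q$ is a maximum of affine functions, so $\ell$ is convex. A maximizing $y$ satisfies $|y-x|\le4\eta^2h$, hence $|y|\le3\Lambda$. By (5), $\ell$ is therefore $1/2$-Lipschitz in the first coordinate of $w$ and $1/5$-Lipschitz in the second. Moreover,
$$10R_t(w)=\frac{Q(x,\zeta)-xY_t}{n\Lambda}+(|\zeta|-\tfrac12)_+.$$

Suppose the coordinate is clear, and write $\chi_t=\chi(Y_t)$. Then $|\chi_t|\ge2\eta$, and the sign of $\chi_t$ is $\pi(Y_t)$. Taking $y=Y_t$ gives
$$Q(x,\zeta)-xY_t\ge-Y_t^2/2-\eta^2h^2\zeta\chi_t.$$
At the feasible point $x=Y_t$, $\zeta=\pi(Y_t)/2$, the Lipschitz bound on $\chi$ gives
$$Q(x,\zeta)-xY_t\le-Y_t^2/2-\eta^2h^2|\chi_t|/2+2\eta^4h^2.$$
Let $\bar\zeta$ be $\zeta$ clipped to $[-1/2,1/2]$. Since $\eta^2h^2\le n\Lambda$,
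$$10\big(R_t(w)-R_t(w_t^*)\big)\ge\frac{\eta^2h^2}{n\Lambda}\Big(|\chi_t|\big(\tfrac12-\bar\zeta\,\pi(Y_t)\big)-2\eta^2\Big).$$
Set $\sigma(w;r)=1$ if $r\le\zeta+1/2$, and $-1$ otherwise. This satisfies (a). Its error probability is $\frac12-\bar\zeta\,\pi(Y_t)$, so (b) follows. ∎

**Decoding a scheme.** Fix a certified scheme with $\mathrm{Reg}\le\mathcal R$ for one of these losses. Draw a single independent $r$ and put $\sigma_t=\sigma(w_t;r)$. Coordinate $j$ is *bad* at round $t$ if it is not clear or if $\sigma_{t,j}\ne\pi(Y_{t,j})$. Let $\beta_t$ be the expected fraction of bad coordinates.

Our parameters satisfy
$$\frac{n\Lambda}{\eta^3kh^2}\cdot\frac{\mathcal R}T=(d/k)^{3/2}\eta=O(\eta).$$
By Lemma 8(b), the average of $\beta_t$ is $O(\eta)$. By Markov's inequality, all but $T/10$ rounds have $\beta_t=O(\eta)$. Call these rounds *accurate*.

Let $b$ be the least positive multiple of $m$ that is at least the threshold in the following table.

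| Case | Condition | Threshold |
|---|---|---|
| 1 | $\gamma\le\eta^4$ | $\gamma^2h^2/\eta^4$ |
| 2 | $\gamma>\eta^4$ and $1+\epsilon\le\eta^7k$ | $(1+\epsilon)h^2/\eta^3$ |
| 3 | Otherwise | $2^{-13}kh^2$ |

By (5), we have $b\le\eta^3kh^2$ in Cases 1 and 2, and $k\le b\le2^{-12}kh^2$ in Case 3. In every case $b\le\eta^2N$.

**Lemma 9.** *Let $s\ge T/4$ and $t=s+b/m\le T$ be accurate rounds. Then*
$$p:=\Pr[\sigma_s\ne\sigma_t]\gtrsim\min\{1,\sqrt b/h\}.$$

*Proof.* Put $\Delta=S_t-S_s$, which satisfies (6) and (7).

**Cases 1 and 2.** Define the triangle wave $G(y)=(-1)^i(y-\theta-ih)$, where $\theta+ih$ is the lattice point nearest $y$. It is $1$-Lipschitz, is bounded by $h/2$, and has slope $\pi(y)$. For a sign vector $\sigma$, put
$$X_s(\sigma)=\sum_j\Delta_j\sigma_jG(\lambda_sS_{s,j}),\qquad X_t(\sigma)=\sum_j\Delta_j\sigma_jG(\lambda_sS_{t,j}).$$
Both statistics use the same factor $\lambda_s$. Let $\psi$ clip its argument to $[-L,L]$, where $L=(h\sqrt b+b)/\eta$. We show that $\psi(X_t(\sigma_s))$ has mean of order $b$, while the certificate forces $\psi(X_t(\sigma_t))$ to have a much smaller mean.

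*Step 1: a symmetric part.* Suppose $\Delta$ is the sum of a uniform $b$-subset of a population of $M$ vectors from $\{0,\pm e_1,\dots,\pm e_k\}$, with total $\Sigma$. Pair off opposite vectors, leaving $\|\Sigma\|_1$ nonzero vectors unpaired. Write $\Delta=\Delta^\circ+\Delta'$ for the contributions of the paired and unpaired vectors.

Swapping the members of every pair shows that $\Delta^\circ$ is symmetric. Also $\mathbb E\|\Delta'\|_1\le b\|\Sigma\|_1/M$. For fixed $x\in[-h/2,h/2]^k$, Hoeffding's comparison gives
$$\mathbb E\langle\Delta^\circ,x\rangle^2\le bh^2/4,\qquad\Pr[\langle\Delta^\circ,x\rangle>\eta b]\le e^{-2\eta^2b/h^2}.\tag{10}$$

We apply this conditionally to two populations. The first is $D_s$, with $M\ge N$ and $\Sigma=-S_s$. The second is $D_0\setminus D_t$, with $M=mt\ge N/4$ and $\Sigma=S_t$. By (6), $\mathbb E\|S_i\|_1\le\sqrt{kmi}$ for every round $i$. In both applications, therefore,
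$$\tfrac h2\,\mathbb E\|\Delta'\|_1\le hb\sqrt{k/N}\le\eta b.\tag{11}$$

*Step 2: the old model cannot anticipate deletions.* Given $\theta$, $r$ and the history through round $s$, the next $b$ deleted points form a uniform subset of $D_s$. The function $\psi$ is odd and $1$-Lipschitz, so Step 1 gives
$$|\mathbb E\psi(X_s(\sigma_s))|\le\eta b,\qquad\mathbb E|X_s(\sigma_s)|\le h\sqrt b/2+\eta b.\tag{12}$$

*Step 3: the old model reveals the recent deletions.* The $j$th summand of $X_t(\sigma_s)-X_s(\sigma_s)$ has absolute value at most $2\Delta_j^2$. It equals $\lambda_s\Delta_j^2\ge\Delta_j^2$ unless $j$ is bad at round $s$ or $|\Delta_j|>\eta h/2$. We bound these two exceptions.

Under the conditioning of Step 2, the second moment of $\Delta_j$ is at most $2b/k+b^2S_{s,j}^2/N^2$. Hence
$$\mathbb E\sum_{j\text{ bad}}\Delta_j^2\le2b\beta_s+b^2/N=O(\eta)b.$$
By (5), (6) and $b\le\eta^3kh^2$,
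$$\mathbb E\sum_j\Delta_j^2\,\mathbf 1\{|\Delta_j|>\eta h/2\}\le\frac{4(b+3b^2/k)}{\eta^2h^2}=O(\eta)b.$$
Together with (7), these give $\mathbb E[X_t(\sigma_s)-X_s(\sigma_s)]\ge(1-O(\eta))b$.

Clipping changes this difference by at most $2\|\Delta\|^2$, and only when one of the two statistics exceeds $L$ in absolute value. By Markov's inequality and (12), that event has probability at most
$$\frac{\mathbb E|X_s(\sigma_s)|+2\mathbb E\|\Delta\|^2}{L}\le3\eta.$$
By Cauchy–Schwarz and (6), the expected change is at most $6\sqrt\eta\,b$. Using (12) again,
$$\mathbb E\psi(X_t(\sigma_s))\ge(1-O(\sqrt\eta))\,b.\tag{13}$$

*Step 4: a certified model hides them.* Given $\theta$ and $D_t$, the last $b$ deleted points form a uniform subset of $D_0\setminus D_t$. Decompose $\Delta$ for this population, and put
$$Z(w)=\sum_j\Delta^\circ_j\,\sigma_j(w;r)\,G(\lambda_sS_{t,j}).$$
Let $\tilde w$ be a fresh run of $\mathsf A(D_t)$. Given $\theta$ and $D_t$, it is independent of the deletion order. Thus $\mathbb E\psi(Z(\tilde w))=0$, and $Z(\tilde w)$ satisfies the tail bound in (10).

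For fixed $\theta$, $r$ and requests, $Z$ is a fixed function of the model. We may therefore apply Definition 1 and then average.

In Case 1, the laws of $w_t$ and $\tilde w$ are within total variation $\gamma$, and $\gamma h\le\eta^2\sqrt b$. Hence
$$\mathbb E\psi(Z(w_t))\le2L\gamma=O(\eta)b.$$
In Case 2, we have $L\le2b/\eta$, $\delta\le\eta^2$ and $\epsilon-2\eta^2b/h^2\le-2/\eta$. Hence
$$\mathbb E\psi(Z(w_t))\le\eta b+L\big(e^{\epsilon-2\eta^2b/h^2}+\delta\big)=O(\eta)b.$$
In either case, (11) yields
$$\mathbb E\psi(X_t(\sigma_t))\le O(\eta)b.\tag{14}$$

The random variables in (13) and (14) agree when $\sigma_s=\sigma_t$, and always differ by at most $2L$. For small $\eta$ we get $2Lp\ge b/2$, so $p\ge(\eta/8)\min\{1,\sqrt b/h\}$.

**Case 3.** Here accuracy alone suffices. Let
$$\Gamma=Y_t-Y_s=\lambda_t\big(\Delta-\mathbb E[\Delta\mid D_s]\big),$$
where $\mathbb E[\Delta\mid D_s]=-bS_s/(n-ms)$. By (6), (7) and $b\ge k$,
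$$\mathbb E\|\Gamma\|^2\ge(1-\eta)b-b^2/N\ge b/2,\qquad\mathbb E\Gamma_j^4\le256\,\mathbb E\Delta_j^4\le1024\,b^2/k^2.$$

Fix the deletion order. If $|\Gamma_j|\le h$, the parities of $Y_{s,j}$ and $Y_{t,j}$ differ with probability $|\Gamma_j|/h$ over $\theta$. For every value of $\Gamma_j$, this probability is therefore at least $\Gamma_j^2/h^2-\Gamma_j^4/h^4$.

With $x=b/(kh^2)\in[2^{-13},2^{-12}]$, the expected fraction of changed parities is at least $x/2-1024x^2\ge2^{-15}$. If $\sigma_s=\sigma_t$, each coordinate whose parity changed is bad at round $s$ or at round $t$. Hence $p\ge2^{-15}-\beta_s-\beta_t\ge2^{-16}$. ∎

**Completing the proof.** Since $b/m\le\eta^2T$, at least $T/2$ values of $s$ satisfy the hypotheses of Lemma 9. Each step of the path lies in at most $b/m$ of the corresponding intervals. The triangle inequality and Lemma 8(a) give
$$\mathrm{Path}\gtrsim\frac{Tm}b\min\Big\{1,\frac{\sqrt b}h\Big\}.$$
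Recall that $Tm/h^2=\eta^5K$.

- In Case 1, $b\le m+\gamma^2h^2/\eta^4\le h^2$, so $\mathrm{Path}\gtrsim Tm/(h\sqrt b)\gtrsim\min\{\sqrt{TK},K/\gamma\}$.
- In Case 2, $h^2\le b\lesssim\gamma h^2$, so $\mathrm{Path}\gtrsim K/\gamma$.
- In Case 3, $b\asymp kh^2$, so $\mathrm{Path}\gtrsim K/k$.

In Cases 1 and 2 we have $\gamma\le d$. In Case 3 we have $\gamma\ge\eta^4(1+\epsilon)/2\ge\eta^{11}k/2$, so $\min\{\gamma,d\}\gtrsim k$. Each case therefore gives the claimed bound. ∎

#### A.3.3 Proof of Proposition 4

Take $\ell(w,z)=wz$ and $T$ copies each of $z=1$ and $z=-1$. Put $q=\lceil16\mathcal R\rceil\le17\mathcal R\le T/8$. Order the deletions so that their sum $S_t$ moves back and forth between $q$ and $-q$ at unit speed. Then $S_{t+2q}=-S_t$.

The excess risk at round $t$ is $(|S_t|-S_tw_t)/(n-t)$. The excess risks at rounds $t$ and $t+2q$ therefore sum to at least
$$\big(2|S_t|-q|w_t-w_{t+2q}|\big)/n.$$
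Sum over $t\le T-2q$ and take expectations. Since $\sum_{t\le T-2q}|S_t|\ge qT/4$, we obtain
$$4T\mathcal R\ge qT/2-2q^2\,\mathrm{Path}.$$
Thus $\mathrm{Path}\ge T/(8q)\ge T/(136\mathcal R)$. ∎
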